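\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Retrodictive tests beyond operator convexity: principal~angles and R\'enyi orders above two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a retrodictive test, two preparation devices with a common reference state are coupled by Petz transposition, and one minimizes a classical $f$-divergence between the reverse and forward records. Buscemi proved that the spectral implementation is optimal when $f$ is operator convex. Here we go beyond operator convexity, for full-rank states in finite dimension. We consider a class of references containing all normalized powers $\sigma^t$, $t\le1$, of the state prescribed for the reverse process. For these references we determine the least expectation of every nonnegative nondecreasing function of the likelihood ratio, up to rescalings of its value and argument by factors polynomial in the number of distinct eigenvalues. After an additive normalization, this covers every convex $f$ with finite slope at zero. The formula depends on the principal angles between two families of eigenspaces, and at the power references it gives exact many-copy exponents. There the regularized R\'enyi minimum of order $\alpha\ge2$ is the $\alpha$-$z$ divergence with $z=\alpha-1$, for every $t\le1$; the case $t=1$ is a theorem of Rubboli. For an arbitrary reference, we obtain an exact variational formula at every finite R\'enyi order above one. It implies that, if $\alpha>2$ and $\sigma$ is not maximally mixed, only the power references with $t\le1$ give the classical regularized value for all states commuting with $\sigma$.
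\end{abstract}

\section{Introduction}

One way to select a quantum divergence is to describe a family of experiments and ask how similar their classical records can be made. The answer depends on the experiments, but also on the classical criterion of similarity. Exact solutions have mostly been confined to criteria for which the operator Jensen inequality is available.

The retrodictive tests of Buscemi \cite{Bus} form such a family. One device prepares a state $\rho$ or a reference $\gamma$, a second prepares $\sigma$ or $\gamma$, and the output of each is measured by the Petz transpose of the other. This gives a forward law $F$ and a reverse law $R$ on pairs of labels. The main theorem of \cite{Bus} states that the spectral implementation minimizes $D_f(R\Vert F)$ for every operator-convex $f$. For $\gamma\propto\sigma^t$, the minimum passes from the divergence of the Nussbaum--Szko\l{}a distributions \cite{NS} at $t=0$, through the geodesic divergences \cite{CC}, to Matsumoto's maximal divergence \cite{Mat} at $t=1$.

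What is the minimum for other generators? Operator convexity excludes the total variation distance, the hockey-stick divergences, and all R\'enyi orders above two. The earlier results known to us in this range concern ordinary reverse tests, which correspond to $t=1$. Maximal hockey-stick divergences are studied in \cite{HMT}, and asymptotics of the maximal smooth max-relative entropy in \cite{RLBT}. Closest to the present work, Rubboli \cite{Rub} proved that the regularized reverse-test R\'enyi divergence of order $\alpha>2$ is the $\alpha$-$z$ divergence \cite{AD} with $z=\alpha-1$. His lower bound applies data processing \cite{Zha} to the channel that prepares both states from the classical laws. In a general retrodictive test there is no such channel.

We compare the two processes through the mean, under $R$, of an arbitrary nonnegative nondecreasing function of $R/F$. For full-rank states in finite dimension, and for a class of references that includes $\gamma\propto\sigma^t$ for all $t\le1$, we determine the least such mean up to factors, in both value and argument, that are polynomial in the number of distinct eigenvalues. The spectral laws record only the total overlap between an eigenspace of $\gamma^{-1/2}\rho\gamma^{-1/2}$ and one of $\gamma^{-1/2}\sigma\gamma^{-1/2}$. The general answer depends on the individual \textit{principal angles} between them. Within the stated accuracy, an angle of squared cosine $\kappa$ allows its likelihood ratio to be multiplied by any $\varepsilon\in[\kappa,1]$, while its probability is divided by $\varepsilon$, and no choice of the two devices does better.

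For many copies at a power reference, the polynomial factors do not affect exponents, which we compute exactly. Two cases are notable. From order two onward, the regularized R\'enyi minimum no longer depends on $t$, so Rubboli's formula holds along the whole family. At the flat reference, the hockey-stick minimum decays with an exponent given by the sandwiched R\'enyi divergences. Thus the flat reference alone yields the Petz, the sandwiched, and the $z=\alpha-1$ divergences, according to the classical criterion used.

Section~\ref{sec:tests} describes the optimization, Section~\ref{sec:angles} proves the principal-angle formula, and Section~\ref{sec:power} derives the exponents. Section~\ref{sec:arbitrary} allows an arbitrary reference and extends the R\'enyi case of Buscemi's theorem to all finite orders above one, as an exact minimization over two matrices. We use this formula to show that the restriction to power references in the R\'enyi result is necessary, unless $\sigma$ is maximally mixed or the order is two.

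\section{Retrodictive tests with monotone costs}\label{sec:tests}

Throughout, $\rho,\sigma,\gamma$ are full-rank density operators on a Hilbert space $\mathcal H$ of finite dimension $d$, and
\[
A=\gamma^{-1/2}\rho\gamma^{-1/2},\qquad B=\gamma^{-1/2}\sigma\gamma^{-1/2}.
\]
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten (quasi-)norms. We work in the weighted POVM parametrization of \cite[Section~2.2]{Bus}.

\begin{definition}
An \textit{admissible implementation} is a pair of finite POVMs $\{E_i\}$, $\{H_j\}$ with weights $\lambda_i,\mu_j\ge0$ such that $\sum_i\lambda_iE_i=A$ and $\sum_j\mu_jH_j=B$. Its forward and reverse laws are
\begin{equation}\label{eq:laws}
F_{ij}=\lambda_iJ_{ij},\qquad R_{ij}=\mu_jJ_{ij},\qquad J_{ij}=\Tr[\sqrt\gamma E_i\sqrt\gamma H_j].
\end{equation}
\end{definition}

Zero effects can be discarded. On input $i$, the first device prepares the state $\tau_i\propto\sqrt\gamma E_i\sqrt\gamma$. Its average output is $\gamma$ for the input probabilities $\Tr[\gamma E_i]$, and $\rho$ for the probabilities $\lambda_i\Tr[\gamma E_i]$. The second device is described in the same way. The \textit{spectral implementation} uses the spectral decompositions of $A$ and $B$.

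Labels with $\mu_j=0$ never occur in the reverse process. On the remaining labels we define a second POVM,
\begin{equation}\label{eq:G}
G_j=\mu_jB^{-1/2}H_jB^{-1/2},\qquad \sum_jG_j=I,\qquad \sum_j\mu_j^{-1}G_j\le B^{-1}.
\end{equation}

\subsection{Costs and convex generators}

A \textit{cost} is a nondecreasing function $\phi:(0,\infty)\to[0,\infty)$, extended by $\phi(\infty)=\sup\phi$. With $\ell_{ij}=\mu_j/\lambda_i$, which equals $R_{ij}/F_{ij}\in(0,\infty]$ whenever $R_{ij}>0$, put
\begin{equation}\label{eq:cost}
K_\phi(R\Vert F)=\sum_{i,j:R_{ij}>0}R_{ij}\,\phi(\ell_{ij}),\qquad
M_\phi(\rho,\sigma;\gamma)=\inf K_\phi(R\Vert F).
\end{equation}
The infimum is over all admissible implementations. We refer to it as the minimum, although it need not be attained.

Let $f$ be convex with $f(1)=0$, and let $D_f(R\Vert F)=\sum_{ij}F_{ij}f(R_{ij}/F_{ij})$, with the usual limits at the boundary. If $f'(0^+)$ is finite, then
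\[
\phi(u)=\frac{f(u)-f(0^+)}{u}-f'(0^+)
\]
is a cost, and $D_f=K_\phi-\phi(1)$. If we only know that $f(0^+)$ is finite, subtract a multiple of $u-1$ to make $f\ge0$. Then $\phi(u)=\mathbf 1[u\ge1]f(u)/u$ is a cost, and $0\le D_f-K_\phi\le f(0^+)$. For $\alpha>1$, the R\'enyi divergence is $D_\alpha=(\alpha-1)^{-1}\log K_\phi$ with $\phi(u)=u^{\alpha-1}$.

\subsection{Relaxing the constraints}

\begin{lemma}\label{lem:relax}
The value $M_\phi$ is unchanged if \eqref{eq:laws} and \eqref{eq:cost} are applied to all finite families of positive operators and nonnegative weights with
\[
\sum_iE_i=I,\quad \sum_i\lambda_iE_i\le A,\qquad \sum_jH_j\le I,\quad \sum_j\mu_jH_j=B.
\]
\end{lemma}

\begin{proof}
Adding the effect $I-\sum_jH_j$ with weight zero costs nothing. For $0<\delta<1$, put
\[
A_\delta=\delta^{-1}\Big(A-(1-\delta)\sum_i\lambda_iE_i\Big)\ge A.
\]
Take the effects $(1-\delta)E_i$ with their old weights, together with $\delta$ times the spectral projections of $A_\delta$, weighted by its eigenvalues. This implementation is admissible. The new effects contribute at most $\delta\,\phi(\|A^{-1}\|\max_j\mu_j)$, which vanishes as $\delta\downarrow0$.
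\end{proof}

\begin{remark}[Ordinary reverse tests]\label{rem:reverse}
At $\gamma=\sigma$, the value $M_\phi$ is the infimum of $K_\phi(q\Vert p)$ over all reverse tests $\rho=\sum_ip_i\omega_i$, $\sigma=\sum_iq_i\omega_i$. As in \cite[Section~4.2]{Bus}, preparing $\tau_i$ from the record $(i,j)$ turns any implementation into a reverse test with laws $F,R$. Conversely, the effects $E_i=q_i\sigma^{-1/2}\omega_i\sigma^{-1/2}$ with weights $p_i/q_i$, for $q_i>0$, and the single effect $H=I$ with weight one, satisfy the constraints of Lemma~\ref{lem:relax} and have cost $K_\phi(q\Vert p)$.
\end{remark}

\section{The minimum in terms of principal angles}\label{sec:angles}

Suppose that $\gamma$ commutes with $\sigma$. Let $P_k$ be the spectral projections of $A$, let $Q_l$ be the joint spectral projections of $\sigma$ and $B$, and write
\[
A=\sum_{k=1}^{v_A}a_kP_k,\qquad B=\sum_{l=1}^{v_B}b_lQ_l,\qquad \sigma=\sum_{l=1}^{v_B}s_lQ_l,\qquad v=v_Av_B.
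\]

\begin{definition}
A reference $\gamma$ is \textit{ordered} if it commutes with $\sigma$ and $b_{l'}<b_l$ implies $s_{l'}\le s_l$.
\end{definition}

Every reference $\gamma\propto\sigma^t$ with $t\le1$ is ordered, because then $B\propto\sigma^{1-t}$.

For each \textit{block} $(k,l)$, take a singular value decomposition
\begin{equation}\label{eq:svd}
P_kQ_l=\sum_{\nu\in(k,l)}\sqrt{\kappa_\nu}\,|\xi_\nu\rangle\langle\zeta_\nu|,\qquad 0<\kappa_\nu\le1.
\end{equation}
Within a block, the $\xi_\nu$ are orthonormal in the range of $P_k$, and the $\zeta_\nu$ are orthonormal in the range of $Q_l$. The $\kappa_\nu$ are the nonzero squared cosines of the principal angles between these ranges. We call $\nu$ a \textit{mode}, and set $a_\nu=a_k$, $s_\nu=s_l$, and $L_\nu=b_l/a_k$. The spectral implementation has cost $\sum_\nu s_\nu\kappa_\nu\phi(L_\nu)$. Define instead
\begin{equation}\label{eq:W}
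W_\phi=\sum_\nu s_\nu\kappa_\nu\inf_{\kappa_\nu\le\varepsilon\le1}\frac{\phi(\varepsilon L_\nu)}{\varepsilon},
\end{equation}
and write $\phi_c(u)=\phi(cu)$ for $c>0$.

\begin{theorem}[Principal-angle formula]\label{thm:main}
Let $\rho,\sigma,\gamma>0$ be density operators in finite dimension, with $\gamma$ ordered. For every nondecreasing $\phi:(0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:main}
\frac1{64v}\,W_{\phi_{1/72}}\;\le\;M_\phi(\rho,\sigma;\gamma)\;\le\;2v\,W_{\phi_{5v}}.
\end{equation}
\end{theorem}

The two inequalities are proved in the following subsections.

\subsection{Constructing the first device}

Summing \eqref{eq:svd} over all blocks resolves the identity into rank-one operators that need not be positive. The next lemma uses a Cholesky factorization to turn such a resolution into a POVM, while keeping control of both decreasing and increasing weights.

\begin{lemma}\label{lem:povm}
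Let $X:\mathcal H\to\mathbb C^N$ and $Y:\mathbb C^N\to\mathcal H$ satisfy $YX=I$. There is a POVM $\{E_\nu\}_{\nu=1}^N$ on $\mathcal H$ such that, for every nonnegative sequence $c=(c_\nu)$,
\begin{align}
\sum_\nu c_\nu E_\nu&\le2\|Y\|^2\,X^\dagger\diag(c)X&&\text{if $c$ is nonincreasing},\label{eq:down}\\
\sum_\nu c_\nu E_\nu&\le5\|X\|^2\,Y\diag(c)Y^\dagger&&\text{if $c$ is nondecreasing}.\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the orthogonal complement of the range of $X$, and put $\Gamma=Y^\dagger Y+\|Y\|^2\Pi$. Then $\Gamma X=Y^\dagger$ and $\|\Gamma\|\le2\|Y\|^2$. Since $(I-XY)X=0$, every vector satisfies $x=XYx+(I-XY)\Pi x$. Moreover, $\|I-XY\|\le2\|X\|\|Y\|$, because $\|X\|\|Y\|\ge1$. Hence
\[
\|x\|^2\le\|X\|^2\big(\|Yx\|+2\|Y\|\|\Pi x\|\big)^2\le5\|X\|^2\langle x|\Gamma|x\rangle,
\]
so $\Gamma$ is invertible and $\|\Gamma^{-1}\|\le5\|X\|^2$.

Factor $\Gamma=\Lambda^\dagger\Lambda$ with $\Lambda$ lower triangular, and put $U=\Lambda X$. The identity $\Gamma X=Y^\dagger$ gives $U^\dagger=Y\Lambda^{-1}$ and $U^\dagger U=I$. Thus $E_\nu=U^\dagger|\nu\rangle\langle\nu|U$ is a POVM.

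Let $\Delta$ project onto the first $m$ coordinates, where $0\le m\le N$, and let $\Delta'=I-\Delta$. Triangularity gives $\Delta\Lambda=\Delta\Lambda\Delta$ and $\Lambda^{-1}\Delta'=\Delta'\Lambda^{-1}\Delta'$. Therefore
\[
U^\dagger\Delta U\le\|\Gamma\|\,X^\dagger\Delta X,\qquad
U^\dagger\Delta'U\le\|\Gamma^{-1}\|\,Y\Delta'Y^\dagger.
\]
Nonnegative combinations over $m$ give \eqref{eq:down} and \eqref{eq:up}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Choose any $\varepsilon_\nu\in[\kappa_\nu,1]$, and number all modes so that $w_\nu=a_\nu/\varepsilon_\nu$ is nondecreasing. Define
\[
X=\sum_\nu\sqrt{\kappa_\nu/\varepsilon_\nu}\,|\nu\rangle\langle\zeta_\nu|,\qquad
Y=\sum_\nu\sqrt{\varepsilon_\nu}\,|\xi_\nu\rangle\langle\nu|.
\]
Then $YX=\sum_{k,l}P_kQ_l=I$. Orthonormality within each block gives
\[
X^\dagger X\le v_AI,\qquad YY^\dagger\le v_BI,\qquad Y\diag(w)Y^\dagger\le v_BA.
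\]
Take the POVM of Lemma~\ref{lem:povm}, with weights $\lambda_\nu=w_\nu/(5v)$. By \eqref{eq:up}, $\sum_\nu\lambda_\nu E_\nu\le A$.

For the second device take $H_l=Q_l$ and $\mu_l=b_l$, so that $R_{\nu l}=s_l\Tr[E_\nu Q_l]$. For each $l$, the sequence $\phi(5vb_l/w_\nu)$ is nonincreasing in $\nu$. Lemma~\ref{lem:relax} and \eqref{eq:down} give
\[
M_\phi\le2v_B\sum_{l,\nu}s_l\,\phi\Big(\frac{5vb_l}{w_\nu}\Big)\frac{\kappa_\nu}{\varepsilon_\nu}\langle\zeta_\nu|Q_l|\zeta_\nu\rangle
=2v_B\sum_\nu s_\nu\kappa_\nu\frac{\phi(5v\varepsilon_\nu L_\nu)}{\varepsilon_\nu}.
\]
It remains to take the infimum over each $\varepsilon_\nu$.
\end{proof}

\subsection{Bounding an arbitrary implementation}

For the lower bound, both devices are arbitrary. We split each block into a part of small operator norm and a part whose Hilbert--Schmidt norm is controlled by records with large likelihood ratio, in the manner of real interpolation between the two norms.

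\begin{lemma}\label{lem:block}
Let $\gamma$ be ordered, fix a block $(k,l)$, and put $L=b_l/a_k$. For every admissible implementation and every $\kappa\in(0,1]$,
\begin{equation}\label{eq:block}
s_l\sum_{\nu\in(k,l):\,\kappa_\nu\ge\kappa}\kappa_\nu
\;\le\;64\sum_{i,j:\,\ell_{ij}>\kappa L/72}R_{ij}\min\{1,\ell_{ij}/L\}.
\end{equation}
\end{lemma}

\begin{proof}
Drop the indices from $P_k,Q_l,a_k,b_l,s_l$, and sum only over labels with $\mu_j>0$. Since $\sqrt\gamma\sqrt B=\sqrt\sigma$, the POVM \eqref{eq:G} satisfies
\[
R_{ij}=\big\|E_i^{1/2}\sqrt\sigma\,G_j^{1/2}\big\|_2^2 .
\]

We first approximate $\sqrt\sigma Q$ without using the labels of small weight $\mu_j$. Let $\Pi$ be the spectral projection of $B$ on $[b,\infty)$. Then $Q\le\Pi$, and the ordering assumption gives $\sigma(I-\Pi)\le sI$. For integers $p\ge0$, put
\[
m_p=2^{-p}b,\qquad N_p=\sum_{j:\mu_j<m_p}G_j\le m_pB^{-1}.
\]
For $p\ge1$ we have $X_p:=\Pi N_p\Pi\le\frac12\Pi$, so we may define
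\[
T_p=(I-X_p)^{-1}Q,\qquad Z_p=\sqrt\sigma\,(I-\Pi)N_pT_p .
\]
Here $T_p=\Pi T_p$, $\|T_p\|\le2$, and $\Pi(I-N_p)T_p=Q$. Consequently
\begin{equation}\label{eq:split}
\sqrt\sigma\,Q=\sqrt\sigma\,(I-N_p)T_p+Z_p .
\end{equation}
This identity also holds for $p=0$ with $T_0=0$ and $Z_0=\sqrt\sigma Q$, and for $p=\infty$ with $m_\infty=0$, $N_\infty=Z_\infty=0$, and $T_\infty=Q$.

For $1\le p<\infty$, the inequality $N_p^2\le N_p$ gives
\[
Z_p^\dagger Z_p\le s\,T_p^\dagger N_pT_p=s\,QX_p(I-X_p)^{-2}Q\le4s\,QN_pQ .
\]
Summing a geometric series for each $j$ shows that $\sum_{1\le p<\infty}N_p/m_p\le2\sum_jG_j/\mu_j\le2B^{-1}$. Including the term $p=0$, we obtain
\begin{equation}\label{eq:square}
\sum_{0\le p<\infty}\frac{Z_p^\dagger Z_p}{m_p}\le\frac{9s}{b}\,Q .
\end{equation}

Next we adapt the cutoff to the label of the first device. Put $\eta=\kappa L/36$, and let $p(i)$ be the least $p\in\{0,1,\dots,\infty\}$ with $m_p\le\eta\lambda_i$. Thus $p(i)=\infty$ exactly when $\lambda_i=0$. Multiply \eqref{eq:split}, at $p=p(i)$, by $PE_i$ and sum over $i$. This gives $\sqrt s\,PQ=Y+Z$, where
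\[
Y=\sum_iPE_i\sqrt\sigma\,(I-N_{p(i)})T_{p(i)},\qquad Z=\sum_{i:\lambda_i>0}PE_iZ_{p(i)} .
\]
By Cauchy--Schwarz, $\lambda_i^{-1}\le\eta/m_{p(i)}$, and \eqref{eq:square},
\begin{equation}\label{eq:Z}
\|Z\|^2\le\Big\|\sum_i\lambda_iPE_iP\Big\|\,\Big\|\sum_{i:\lambda_i>0}\lambda_i^{-1}Z_{p(i)}^\dagger E_iZ_{p(i)}\Big\|
\le a\cdot\frac{9s\eta}{b}=\frac{s\kappa}{4}.
\end{equation}

A pair $(i,j)$ contributes to $Y$ only if $p(i)\ge1$ and $\mu_j\ge m_{p(i)}$. In that case either $\lambda_i=0$ or $2m_{p(i)}>\eta\lambda_i$, and hence $\ell_{ij}>\eta/2=\kappa L/72$. To estimate $Y$, recall that $\|\sum_rC_rD_r\|_2^2$ is bounded both by $\|\sum_rC_rC_r^\dagger\|\sum_r\|D_r\|_2^2$ and by $\|\sum_rD_r^\dagger D_r\|\sum_r\|C_r\|_2^2$. Apply the first bound to the sum over $i$ and the second to the sum over $j$, using
\[
\sum_i\Big(1+\frac{\lambda_i}{a}\Big)PE_iP=2P,\qquad
\sum_j\Big(1+\frac b{\mu_j}\Big)T_p^\dagger G_jT_p\le T_p^\dagger(I+bB^{-1})T_p\le8I .
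\]
The result is
\begin{equation}\label{eq:Y}
\|Y\|_2^2\le16\sum_{\ell_{ij}>\kappa L/72}\frac{R_{ij}}{(1+\lambda_i/a)(1+b/\mu_j)}
\le16\sum_{\ell_{ij}>\kappa L/72}R_{ij}\min\{1,\ell_{ij}/L\}.
\end{equation}

Finally, for a mode of the block with $\kappa_\nu\ge\kappa$, equations \eqref{eq:svd} and \eqref{eq:Z} give
\[
|\langle\xi_\nu|Y|\zeta_\nu\rangle|\ge\sqrt{s\kappa_\nu}-\tfrac12\sqrt{s\kappa}\ge\tfrac12\sqrt{s\kappa_\nu}.
\]
The squares of the left-hand sides sum to at most $\|Y\|_2^2$, so \eqref{eq:Y} proves \eqref{eq:block}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix an admissible implementation and a block, with $L$ and $s$ as above. The function
\[
h(\kappa)=\inf_{\kappa\le\varepsilon\le1}\frac{\phi(\varepsilon L/72)}{\varepsilon}
\]
is nonnegative and nondecreasing on $(0,1]$. Put $\varepsilon_{ij}=\min\{1,72\ell_{ij}/L\}$. For every $y\ge0$,
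\[
s\sum_{\nu\in(k,l)}\kappa_\nu\,\mathbf 1[h(\kappa_\nu)>y]\le64\sum_{i,j}R_{ij}\,\varepsilon_{ij}\,\mathbf 1[h(\varepsilon_{ij})>y].
\]
Indeed, if the left-hand side is nonzero, apply Lemma~\ref{lem:block} with $\kappa$ equal to the least $\kappa_\nu$ contributing to it. Every record on the right of \eqref{eq:block} then has $\varepsilon_{ij}\ge\kappa$, and therefore $h(\varepsilon_{ij})>y$. Integrating over $y$ and using $\varepsilon_{ij}h(\varepsilon_{ij})\le\phi(\varepsilon_{ij}L/72)\le\phi(\ell_{ij})$, we find
\[
s\sum_{\nu\in(k,l)}\kappa_\nu h(\kappa_\nu)\le64\,K_\phi(R\Vert F).
\]
Summing over the $v$ blocks gives $W_{\phi_{1/72}}\le64v\,K_\phi(R\Vert F)$.
\end{proof}

\begin{remark}[The two extreme regimes]\label{rem:regimes}
If $\phi(u)/u$ is nonincreasing, every infimum in \eqref{eq:W} is attained at $\varepsilon=1$. The spectral implementation is then within a factor $64\cdot72\,v$ of $M_\phi$, with no operator convexity required. If $\phi(u)/u$ is nondecreasing, the infimum is attained at $\varepsilon=\kappa_\nu$, and $W_\phi=\sum_\nu s_\nu\phi(\kappa_\nu L_\nu)$. For R\'enyi costs, the two regimes meet at order two.
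\end{remark}

\section{Exact exponents at the power references}\label{sec:power}

In this section we fix $t\le1$ and take $\gamma_t=\sigma^t/\Tr[\sigma^t]$. For $n$ copies, we allow all implementations on $\mathcal H^{\otimes n}$ for the triple $(\rho^{\otimes n},\sigma^{\otimes n};\gamma_t^{\otimes n})$. This reference is again ordered, and its number of blocks is $v_n\le(n+1)^{2d}$. As in the pinching method \cite{HP}, such factors are invisible on the exponential scale.

With $C_t=\sigma^{-t/2}\rho\sigma^{-t/2}$, define for $\theta\in\mathbb R$ and $z>0$
\begin{equation}\label{eq:Psi}
\Psi_t(\theta,z)=\log\Tr\Big[\Big(C_t^{-\frac\theta{2z}}\,\sigma^{\frac{1+(1-t)\theta}{z}}\,C_t^{-\frac\theta{2z}}\Big)^z\Big].
\end{equation}
At the flat reference, $\Psi_0(\alpha-1,z)=(\alpha-1)D_{\alpha,z}(\sigma\Vert\rho)$, where $D_{\alpha,z}$ is the $\alpha$-$z$ R\'enyi divergence \cite{AD}. The choices $z=1$ and $z=\alpha$ give the Petz and the sandwiched divergences. The function $\Psi_t$ generates the moments of the principal angles.

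\begin{lemma}\label{lem:moments}
For $\theta\in\mathbb R$ and $z>0$, the modes of $n$ copies satisfy
\[
\lim_{n\to\infty}\frac1n\log\sum_\nu s_\nu\kappa_\nu^zL_\nu^\theta=\Psi_t(\theta,z).
\]
\end{lemma}

\begin{proof}
Let $X$ be the $n$-th tensor power of $A^{-\theta/(2z)}(\sigma B^\theta)^{1/(2z)}$. Then $\|X\|_{2z}^{2z}=e^{n\Psi_t(\theta,z)}$, and the sum in question is $\sum_{k,l}\|P_kXQ_l\|_{2z}^{2z}$. Each term is at most $\|X\|_{2z}^{2z}$. Conversely,
\[
\|X\|_{2z}^{2z}\le v_n^{\max\{2z-1,0\}}\sum_{k,l}\|P_kXQ_l\|_{2z}^{2z}.
\]
This follows from the triangle inequality if $2z\ge1$, and otherwise from the subadditivity of $\|\cdot\|_p^p$ for $0<p<1$ \cite{McC}.
\end{proof}

\subsection{R\'enyi costs: independence of the power}

For any reference $\gamma$, let
\[
\mathsf D_\alpha(\rho,\sigma;\gamma)=\lim_{n\to\infty}\frac1n\inf D_\alpha(R\Vert F),
\]
where the infimum is over implementations for $n$ copies. Products of admissible implementations are admissible, so by subadditivity the limit exists and equals the infimum over $n$. For $1<\alpha\le2$ and $0\le t\le1$, Buscemi's theorem identifies $\mathsf D_\alpha(\rho,\sigma;\gamma_t)$ with the geodesic R\'enyi divergence. The following corollary gives all higher orders.

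\begin{corollary}[R\'enyi orders above two]\label{cor:renyi}
Let $\rho,\sigma>0$ be density operators in finite dimension. For every $t\le1$ and $2\le\alpha<\infty$,
\[
\mathsf D_\alpha(\rho,\sigma;\gamma_t)=D_{\alpha,\alpha-1}(\sigma\Vert\rho)
=\frac1{\alpha-1}\log\Tr\Big[\Big(\sigma^{\frac\alpha{2(\alpha-1)}}\rho^{-1}\sigma^{\frac\alpha{2(\alpha-1)}}\Big)^{\alpha-1}\Big].
\]
In particular, every admissible implementation at $\gamma_t$ satisfies $D_\alpha(R\Vert F)\ge D_{\alpha,\alpha-1}(\sigma\Vert\rho)$.
\end{corollary}

\begin{proof}
Put $z=\alpha-1\ge1$ and $\phi(u)=u^z$. By Remark~\ref{rem:regimes}, $W_{\phi_c}=c^z\sum_\nu s_\nu\kappa_\nu^zL_\nu^z$. Theorem~\ref{thm:main} and Lemma~\ref{lem:moments} give $\mathsf D_\alpha=\Psi_t(z,z)/z$. Since $C_t^{-1}=\sigma^{t/2}\rho^{-1}\sigma^{t/2}$, the operator $C_t^{-1/2}\sigma^{\alpha/z-t}C_t^{-1/2}$ in \eqref{eq:Psi} has the same eigenvalues as $\sigma^{\alpha/(2z)}\rho^{-1}\sigma^{\alpha/(2z)}$.
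\end{proof}

By Remark~\ref{rem:reverse}, the case $t=1$ is Rubboli's formula \cite{Rub}, here for full-rank states. At $t=0$, the Nussbaum--Szko\l{}a laws give $D_{\alpha,1}(\sigma\Vert\rho)$. For $\alpha>1$ and noncommuting states, $D_{\alpha,z}$ is strictly decreasing in $z$, by the equality case of the Araki--Lieb--Thirring inequality \cite{Hia}. These laws therefore fail to be asymptotically optimal for every noncommuting pair and every $\alpha>2$.

\subsection{General costs: a single-letter formula}

The whole function $\Psi_t$ is needed when the cost is not a power. Define
\[
\Sigma_t(x,y)=\inf_{\theta\in\mathbb R,\;z>0}\{\Psi_t(\theta,z)-\theta x+zy\}.
\]

\begin{theorem}[Exponent of a monotone cost]\label{thm:exponent}
Let $\rho,\sigma>0$ be density operators in finite dimension, and let $t\le1$. Let $\chi:\mathbb R\to\mathbb R$ be nondecreasing and uniformly continuous, and put $\phi^{(n)}(u)=\exp[n\chi(n^{-1}\log u)]$. Then
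\begin{multline*}
\lim_{n\to\infty}\frac1n\log M_{\phi^{(n)}}(\rho^{\otimes n},\sigma^{\otimes n};\gamma_t^{\otimes n})\\
=\sup_{x\in\mathbb R,\;y\ge0}\Big\{\Sigma_t(x,y)-y+\min_{0\le e\le y}\big[\chi(x-e)+e\big]\Big\}.
\end{multline*}
\end{theorem}

\begin{proof}
We follow the subadditive approach to large deviations \cite{Lan}. For $n$ copies, list the modes of each block in nonincreasing order of $\kappa_\nu$, and let $m_\nu\le d^n$ be the position of $\nu$ in its list. If $\Theta(L,\kappa)\ge0$ is nondecreasing in $\kappa$, then $\Theta_\nu=\Theta(L_\nu,\kappa_\nu)$ satisfies
\begin{equation}\label{eq:max}
\max_\nu m_\nu s_\nu\Theta_\nu\le\sum_\nu s_\nu\Theta_\nu\le v_n(1+n\log d)\max_\nu m_\nu s_\nu\Theta_\nu ,
\end{equation}
where the second inequality comes from summing $1/m_\nu$. Let $\Omega_n$ be the set of points $(x,y,w)$ such that, for some mode,
\[
nx=\log L_\nu,\qquad ny\ge-\log\kappa_\nu,\qquad nw\le\log(m_\nu s_\nu).
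\]
All these points have $y\ge0$ and $w\le0$.

The tensor product of a block $PQ$ for $n$ copies and a block $P'Q'$ for $n'$ copies is obtained from a block for $n+n'$ copies by multiplying it by $P\otimes P'$ on the left and $Q\otimes Q'$ on the right. The latter block therefore has at least $m_\nu m_{\nu'}$ modes with $\kappa\ge\kappa_\nu\kappa_{\nu'}$, while $L$ and $s$ multiply. Hence
\[
n\Omega_n+n'\Omega_{n'}\subseteq(n+n')\Omega_{n+n'}.
\]
It follows that the closure $\Omega$ of $\bigcup_n\Omega_n$ is convex. It also follows that each point of $\Omega$ is a limit of points of $\Omega_n$ as $n\to\infty$: repeat a point of $\Omega_{n_0}$ as often as possible, and use a fixed point of $\Omega_1$ for the remaining copies. Thus $\sup_{\Omega_n}\Lambda\to\sup_\Omega\Lambda$ for every continuous function $\Lambda$ on $\Omega$.

Take first $\Theta=\kappa^zL^\theta$ with $z>0$. By \eqref{eq:max} and Lemma~\ref{lem:moments},
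\begin{equation}\label{eq:support}
\sup_\Omega\,(w+\theta x-zy)=\Psi_t(\theta,z).
\end{equation}
The set $\Omega$ is the hypograph of a proper upper semicontinuous concave function of $(x,y)$, and this function is the infimum of its affine majorants $c-\theta x+zy$. These have $z\ge0$, because $\Omega$ is stable under increasing $y$. Those with $z=0$ are pointwise limits of majorants with $z>0$, because $y\ge0$ on $\Omega$. Therefore \eqref{eq:support} gives $\Omega=\{(x,y,w):w\le\Sigma_t(x,y)\}$.

Now take $\Theta=\kappa\inf_{\kappa\le\varepsilon\le1}\phi^{(n)}(\varepsilon L)/\varepsilon$, which is nondecreasing in $\kappa$. By \eqref{eq:max},
\[
\frac1n\log W_{\phi^{(n)}}\longrightarrow\sup_\Omega\Big\{w-y+\min_{0\le e\le y}\big[\chi(x-e)+e\big]\Big\}.
\]
By uniform continuity of $\chi$, the rescalings in \eqref{eq:main} change $\phi^{(n)}$ by a factor $e^{o(n)}$, uniformly in its argument. Theorem~\ref{thm:main} completes the proof.
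\end{proof}

\subsection{Hockey-stick costs: sandwiched divergences}

The hockey-stick cost vanishes on an interval, so it is not of the form used in Theorem~\ref{thm:exponent}. The set $\Omega$ nevertheless determines its exponent. Write $D_{\max}(\sigma\Vert\rho)=\log\|\rho^{-1/2}\sigma\rho^{-1/2}\|$.

\begin{corollary}[Hockey-stick exponent]\label{cor:hockey}
Let $\rho,\sigma>0$ be density operators in finite dimension, let $t\le1$, and let $r<D_{\max}(\sigma\Vert\rho)$. With the infimum over implementations for $n$ copies at the reference $\gamma_t^{\otimes n}$,
\[
\lim_{n\to\infty}-\frac1n\log\inf\sum_{i,j}\big(R_{ij}-e^{nr}F_{ij}\big)_+
=\sup_{\alpha\ge1}\big\{(\alpha-1)r-\Psi_t(\alpha-1,\alpha)\big\}.
\]
At the flat reference, the right-hand side is $\sup_{\alpha>1}(\alpha-1)\big(r-D_{\alpha,\alpha}(\sigma\Vert\rho)\big)$.
\end{corollary}

\begin{proof}
With $c=e^{nr}$, the cost is $(1-c/u)_+$, which lies between $\frac12\mathbf 1[u\ge2c]$ and $\mathbf 1[u\ge c]$. For $\phi(u)=\mathbf 1[u\ge c]$, one has $W_\phi=\sum_\nu s_\nu\kappa_\nu\mathbf 1[\kappa_\nu L_\nu\ge c]$. Put
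\[
\Gamma(r)=\sup\{w-y:(x,y,w)\in\Omega,\ x-y\ge r\}.
\]
By Theorem~\ref{thm:main} and \eqref{eq:max}, every limit point of $n^{-1}$ times the logarithm of the infimum lies between $\Gamma(r+\delta)$ and $\Gamma(r-\delta)$, for every $\delta>0$.

The function $\Gamma$ is concave, nonincreasing, and nonpositive. By \eqref{eq:support}, $\sup_r[\Gamma(r)+\theta r]=\Psi_t(\theta,1+\theta)$ for $\theta\ge0$. Moreover,
\[
\lim_{\theta\to\infty}\frac{\Psi_t(\theta,1+\theta)}{\theta}=\log\big\|C_t^{-1/2}\sigma^{1-t}C_t^{-1/2}\big\|=D_{\max}(\sigma\Vert\rho).
\]
If $\Gamma(r_0)=-\infty$, then $\Psi_t(\theta,1+\theta)\le\theta r_0$ for all $\theta\ge0$, so $r_0\ge D_{\max}(\sigma\Vert\rho)$. Below this value, $\Gamma$ is therefore finite and continuous, and it has a supporting line of nonpositive slope at each point. Hence $\Gamma(r)=\inf_{\theta\ge0}[\Psi_t(\theta,1+\theta)-\theta r]$ there.
\end{proof}

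The flat-reference exponent is familiar from quantum hypothesis testing \cite{MO} and, up to a factor of one half, from smoothing the max-relative entropy \cite{LYH}. Corollary~\ref{cor:hockey} shows that it is also the best exponent of the classical records of a retrodictive test.

\section{R\'enyi costs at an arbitrary reference}\label{sec:arbitrary}

For a power cost, the contributions of the two devices factorize. This allows an exact reduction with no assumption relating the three states. The resulting program resembles that of Fawzi and Fawzi \cite{FF}, but has one matrix variable for each device. The construction, which lowers an operator and assigns the remainder to labels of negligible cost, parallels the one in \cite{Rub}.

\begin{theorem}[Exact R\'enyi minimum]\label{thm:exact}
Let $\rho,\sigma,\gamma>0$ be density operators in finite dimension, let $1<\alpha<\infty$, and put $z=\alpha-1$. Over all admissible implementations,
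\begin{equation}\label{eq:exact}
\inf D_\alpha(R\Vert F)=\frac1z\log\min_{S\ge A^{-1},\;T\ge B}\Tr\big[\sqrt\gamma\,S^z\sqrt\gamma\;\sqrt B\,T^z\sqrt B\big].
\end{equation}
\end{theorem}

\begin{proof}
If $z\le1$, operator monotonicity of $u^z$ places the minimum at $S=A^{-1}$ and $T=B$, and the statement is \cite[Theorem~3.1]{Bus} for $f(u)=u^\alpha-1$. Let $z>1$. The minimum on the right exists, because on the feasible set the trace is at least a positive multiple of $\Tr[S^z+T^z]$.

Consider an implementation of finite cost. Then every $\lambda_i>0$, since $\sum_jR_{ij}=\Tr[\sigma E_i]>0$. Define
\[
S=\Big(\sum_i\lambda_i^{-z}E_i\Big)^{1/z},\qquad T=\Big(\sum_j\mu_j^zG_j\Big)^{1/z}.
\]
The cost $\sum_{ij}\lambda_i^{-z}\mu_j^{1+z}J_{ij}$ equals the trace in \eqref{eq:exact}. The function $u^{1/z}$ is operator concave and $u^{-1}$ is operator convex, so the operator Jensen inequality \cite{HaP} and \eqref{eq:G} give
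\[
S\ge\sum_i\lambda_i^{-1}E_i\ge A^{-1},\qquad T\ge\sum_j\mu_jG_j\ge\Big(\sum_j\mu_j^{-1}G_j\Big)^{-1}\ge B .
\]

Conversely, let $S,T$ be feasible, with spectral decompositions $S=\sum_i\lambda_i^{-1}E_i$ and $T=\sum_j\mu_jG_j$. Put $H_j=\mu_j^{-1}\sqrt BG_j\sqrt B$. Then $\sum_i\lambda_iE_i=S^{-1}\le A$, $\sum_jH_j=\sqrt BT^{-1}\sqrt B\le I$, and $\sum_j\mu_jH_j=B$. The cost is again the trace in \eqref{eq:exact}, and Lemma~\ref{lem:relax} applies.
\end{proof}

Corollary~\ref{cor:renyi} might suggest that every reference commuting with $\sigma$ gives the same regularized value. This fails even when all three states commute.

\begin{theorem}[Characterization of the power references]\label{thm:rigidity}
Let $\sigma,\gamma>0$ be density operators in finite dimension, with $\sigma\ne I/d$, and let $2<\alpha<\infty$. The following statements are equivalent.
\begin{enumerate}
\item $\gamma=\gamma_t$ for some $t\le1$.
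\item $\mathsf D_\alpha(\rho,\sigma;\gamma)=D_{\alpha,\alpha-1}(\sigma\Vert\rho)$ for every full-rank state $\rho$.
\item $\mathsf D_\alpha(\rho,\sigma;\gamma)=(\alpha-1)^{-1}\log\Tr[\sigma^\alpha\rho^{1-\alpha}]$ for every full-rank state $\rho$ commuting with $\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement implies the second by Corollary~\ref{cor:renyi}, and the second contains the third. Assume the third. By \cite[Corollary~3.3 and Remark~3.4]{Bus}, the least relative entropy $D(R\Vert F)$ is the additive quantity $\Tr[\gamma B\log B]-\Tr[\sigma\log A]$, which at $\rho=\sigma$ vanishes only if $[\sigma,\gamma]=0$. Since $D_\alpha\ge D$, the reference must commute with $\sigma$.

Let $s_x,b_x$ be the eigenvalues of $\sigma,B$ in a common eigenbasis, and suppose that the first statement fails. On real vectors $w$ with zero sum, the functional $\sum_xw_x\log s_x$ is nonzero, and $\sum_xw_x\log b_x$ is not a nonnegative multiple of it. Hence some such $w$, which we may take to have integer entries, makes the first functional positive and the second negative. Choose two product basis vectors whose letter counts are the negative and the positive part of $w$. On their span, the tensor powers of $\sqrt\sigma$ and $B$, each divided by its first entry, are
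\[
K=\diag(1,c),\qquad \diag(1,c^{-q}),\qquad\text{with } c>1,\ q>0.
\]
Replacing $w$ by a large multiple makes $c$ arbitrarily large and leaves $q$ fixed. Choose $\rho\propto\gamma B^{-2/q}$. With the same normalization, the tensor power of $A^{-1}$ restricts to $\diag(1,c^{-2})$.

As $\sqrt\gamma\sqrt B=\sqrt\sigma$, the trace in \eqref{eq:exact} is $\Tr[\sqrt\sigma S^z\sqrt\sigma T^z]$. The choice $S=A^{-1}$, $T=B$ gives the classical value, and the normalized contribution of our two-dimensional subspace is at least one. We change $S$ and $T$ on this subspace only. Put $\delta'=c^{-\min\{q,1\}/2}$ and $\delta=1/(c\delta')$. Both lie in $(0,1)$ and tend to zero as $c\to\infty$, with $\delta^2\ge c^{-2}$ and $\delta'^2\ge c^{-q}$. Let $x,x_\perp,y,y_\perp$ be the normalizations of $(1,\delta)$, $(-\delta,1)$, $(1,-\delta')$, $(\delta',1)$, and take
\[
S=3\big(|x\rangle\langle x|+\delta^2|x_\perp\rangle\langle x_\perp|\big),\qquad
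T=3\big(|y\rangle\langle y|+\delta'^2|y_\perp\rangle\langle y_\perp|\big).
\]
The vector $(1,0)$ has a component of size at most $\delta$ along $x_\perp$, so $\diag(1,0)\le\frac23S$. Also $\delta^2I\le\frac13S$. Thus $S\ge\diag(1,c^{-2})$, and in the same way $T\ge\diag(1,c^{-q})$.

Since $c\delta\delta'=1$, we have $\langle x|K|y\rangle=0$. The other matrix elements satisfy $|\langle x_\perp|K|y\rangle|\le2/\delta$, $|\langle x|K|y_\perp\rangle|\le2/\delta'$, and $|\langle x_\perp|K|y_\perp\rangle|\le c$. Therefore
\[
\Tr[KS^zKT^z]\le9^z\big(4\delta^{2z-2}+4\delta'^{\,2z-2}+c^{2-2z}\big).
\]
Because $z>1$, this is less than one for large $c$. By Theorem~\ref{thm:exact}, the minimum for some finite number of copies lies strictly below the classical value. Since $\mathsf D_\alpha$ is an infimum over the number of copies, this contradicts the third statement.
\end{proof}

\begin{remark}[The ordering assumption cannot be dropped]
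For a commuting triple, every $\kappa_\nu$ equals one, and $W_\phi$ is the classical cost. The triples constructed above fall below this cost by a factor exponential in the number of copies. The lower bound of Theorem~\ref{thm:main} therefore does not extend to all references commuting with $\sigma$, even if its constants are replaced by polynomials in $v$.
\end{remark}

\section{Discussion}

For operator-convex generators, the overlaps $\Tr[P_kQ_l]$ suffice to describe an optimal retrodictive test at an ordered reference. For general monotone costs, their place is taken by the principal angles, whose moments at the flat reference are generated by the $\alpha$-$z$ traces. The power references of \cite{Bus}, extended to all $t\le1$, also acquire an intrinsic meaning: above order two, and for $\sigma\ne I/d$, they are singled out by agreement of the regularized minimum with the classical R\'enyi divergence.

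Two problems are not settled here. Monotone costs penalize only large likelihood ratios, and our constructions use this freedom by placing unused probability on records with very small ratio. Generators with $f(0^+)=\infty$ that are not operator convex require control of both tails. Second, for a general reference and $\alpha>2$, Theorem~\ref{thm:exact} gives the minimum for each number of copies, but we have no single-letter expression for its regularization. Theorem~\ref{thm:rigidity} shows that this question is already nontrivial for three commuting states.

\end{document}
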